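# Convergence order and matrix-vector products of Jarratt-type methods for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider iterative methods for nonlinear systems that have constant coefficients and no memory, and that use one function value and $k$ Jacobian matrices per iteration. We ask how many matrix-vector products they need to approach the optimal order $2k$ in every dimension. Linear combinations of Jacobians, and linear solves with an evaluated Jacobian, are not counted.

Without products the order is at most $k+1$. With any fixed number $q\ge3$ of products the maximal order is $2k-\Theta(\sqrt k)$. Order $2k$ is attained with $2k-3$ products. It requires $\Omega(k/\log k)$ of them, and $\Omega(k)$ when $k$ is prime. If a sum of products counts as one step, the maximal order with $r$ steps is $2k-\Theta(\sqrt{k/r})$ for $3\le r\le k^{1-\varepsilon}$, with $\varepsilon>0$ fixed and $k$ large.

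**keywords:** Nonlinear systems, Jarratt-type methods, convergence order, computational cost, lower bounds, Legendre polynomials.

## 1 Introduction

Jarratt's method [2] approximates a solution of $F(x)=0$ with order four from one value of $F$ and two values of $F'$. Hueso, Martínez and Teruel [1], extending [3], obtained a fourth order family for systems which uses the same information and only inverts the evaluated Jacobians. These methods also multiply a Jacobian by a vector. For this reason, [1] adds the number of matrix-vector products to the cost model of [4]. Here we determine how this parameter limits the order when more Jacobians are allowed.

For one equation, Brent [5, 6] reached the optimal order $2k$ with one function value and $k$ derivative values. Recently, Colbrook [7] proved the Kung–Traub conjecture and Castro Marín [8] proved the Cordero–Torregrosa conjecture for systems. These bounds count evaluations and place no restriction on the linear algebra. We know of no earlier bound on the number of products needed for an order close to $2k$.

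We work with constant coefficient methods without memory, defined in Section 2. We construct a method of order $2k$ with $2k-3$ products, whose case $k=2$ is the method M1$_4$ of [1, 3], and a method of order $2k-O(\sqrt k)$ with three products. Our main result is that order $2k-D$, for $0\le D\le k-2$, requires at least

$$c\,\frac{k}{(D+2)^2}\,\frac{\log (D+2)}{\log k}$$

products, where $c>0$ is an absolute constant. This remains true if a sum of products counts as a single step. For that count, the bound is sharp up to a constant factor when $k^\varepsilon\le D\le\sqrt k$.

The obstruction is arithmetic. A long run of Jacobian evaluations without a product would force a subset of the nodes to satisfy many orthogonality conditions, and we exclude this by reduction modulo primes. Such reductions are classical in the study of the irreducibility of Legendre polynomials [11]. We also use triangular test systems, as in Runge–Kutta theory [10], and the known link between Runge–Kutta formulas and root finding [9].

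Section 2 contains the constructions and Section 3 the lower bounds. They are compared in Section 4, and Section 5 gives the conclusions.

## 2 New families of iterative methods

Let $F$ be a $C^\infty$ map of $\mathbb R^n$ near a root $\alpha$, with $F'(\alpha)$ nonsingular, and put $e=\|x-\alpha\|$.

A *method* keeps a list of *displacements*, initially $0$, and a list of *right-hand sides*, initially $F(x)$. Below, $v,v_i$ are linear combinations of displacements and $b$ is a linear combination of right-hand sides. One iteration is a fixed finite sequence of the following operations:

- (a) evaluate $F'(y_i)$ at a node $y_i=x+v$, for $i=0,\dots,k-1$ in turn, so that $y_0=x$;
- (b) add $F'(y_i)^{-1}b$ to the displacements;
- (c) add $\sum_iF'(y_i)v_i$ to the right-hand sides;
- (d) add $\big(\sum_ia_iF'(y_i)\big)^{-1}b$, with $\sum_i a_i=1$, to the displacements.

The new iterate is $x^+=x+v$. All coefficients are real constants independent of $F$, $x$ and $n$. The method has order $p\in\mathbb N$ if $x^+-\alpha=O(e^p)$ for all $n$, $F$ and $\alpha$.

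Operations (c) and (d) are called *product steps*, and $r$ denotes their number. A *product* is an expression $Mv$, where $M$ is a linear combination of evaluated Jacobians, so a step (c) is a sum of products. We denote by $q$ the total number of products, counting each step (d) as one. Thus $r\le q$. Operation (d) is included so that the lower bounds cover Jarratt's original formula; our constructions do not use it.

Call a curve *admissible* if it has the form

$$\gamma(t)=x+\sum_s\phi_s(t)\delta_s,\qquad \delta_s=O(e^{w_s}),\quad w_s\ge1,$$

where the $\phi_s$ are fixed polynomials with $\phi_s(0)=0$ and $\deg\phi_s\le w_s$. Given distinct $c_0=0,c_1,\dots$ in $[0,1)$, let $\ell_{ij}$, $i<j$, be the Lagrange basis for $c_0,\dots,c_{j-1}$, and put

$$\pi_j(t)=\prod_{i<j}(t-c_i),\qquad A_j(t)=\sum_{i<j}\ell_{ij}(t)F'(y_i).$$

**Lemma 1** *Let $\gamma$ be admissible, $A(t)=F'(\gamma(t))$, and $y_i=\gamma(c_i)$ for $i<j$.*

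*(i) $A-A_j$ and $A'-A_j'$ are $O(e^j)$ on $[0,1]$.*

*(ii) A fixed quadrature rule on $[0,1]$, exact for degree $N-2$, computes $\int_0^1A\gamma'\,dt=F(\gamma(1))-F(x)$ with error $O(e^N)$.*

*(iii) Suppose that $\gamma(1)=\alpha+O(e^j)$ and $b=F(\gamma(1))+O(e^{j'})$, with $j\le j'\le2j$. Then*

$$\tilde\gamma(t)=\gamma(t)+\frac{\pi_j(t)}{\pi_j(1)}\,\delta,\qquad \delta=-\sum_{i<j}\ell_{ij}(1)F'(y_i)^{-1}b,\tag{1}$$

*is admissible, satisfies $\tilde\gamma(c_i)=y_i$ for $i<j$, and has $\tilde\gamma(1)=\alpha+O(e^{j'})$.*

**Proof:** For $N\ge1$ we have $\gamma^{(N)}=O(e^N)$, since only terms with $w_s\ge N$ survive. By the chain rule, the $N$th derivatives of $F\circ\gamma$, $A$ and $A^{-1}$ are $O(e^N)$. The usual interpolation and quadrature estimates give (i) and (ii). They also give

$$\sum_{i<j}\ell_{ij}(1)F'(y_i)^{-1}=A(1)^{-1}+O(e^j).$$

Hence $\delta=O(e^j)$, and $\delta$ differs by $O(e^{j'})$ from Newton's correction at $\gamma(1)$. This proves (iii). □

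For the first family, let $c_0=0,c_1,\dots,c_{k-1}$ be the nodes of the Radau rule on $[0,1]$, which is exact for degree $2k-2$. Start from $\gamma_0\equiv x$ and compute, for $j=1,\dots,k$,

$$
\begin{aligned}
y_{j-1}&=\gamma_{j-1}(c_{j-1}), & b_j&=F(x)+\int_0^1A_j\gamma_{j-1}'\,dt,\\
\delta_j&=-\sum_{i<j}\ell_{ij}(1)F'(y_i)^{-1}b_j,\qquad & \gamma_j&=\gamma_{j-1}+\frac{\pi_j}{\pi_j(1)}\,\delta_j .
\end{aligned}\tag{2}
$$

The new iterate is $x^+=\gamma_k(1)$. For $k=2$, writing $H=F'(x)^{-1}F'(y_1)$, this is the method M1$_4$:

$$x^+=x-\left(-\tfrac12I+\tfrac98H^{-1}+\tfrac38H\right)F'(x)^{-1}F(x).$$

**Theorem 1** *For $k\ge2$, method (2) has order $2k$ and can be carried out with $2k-3$ products.*

**Proof:** Suppose that $\gamma_{j-1}$ is admissible, passes through $y_0,\dots,y_{j-1}$, and ends at $\alpha+O(e^j)$. This holds for $j=1$. By Lemma 1(i), $b_j=F(\gamma_{j-1}(1))+O(e^{j+1})$, so (iii) continues the induction.

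For $j=k$, the polynomial $A_k\gamma_{k-1}'$ has degree at most $2k-3$. Its integral is therefore the Radau sum $\sum_i\beta_iF'(y_i)\gamma_{k-1}'(c_i)$, where $\beta_i$ are the weights. By (ii), $b_k=F(\gamma_{k-1}(1))+O(e^{2k})$, and (iii) gives order $2k$.

For $j\ge2$, write $A_j-A_{j-1}=\pi_{j-1}B_j$, where $B_j$ is a divided difference of the Jacobians. Then

$$b_j-b_{j-1}=\Big(\int_0^1A_j\frac{\pi_{j-1}'}{\pi_{j-1}(1)}\,dt\Big)\delta_{j-1}+B_j\int_0^1\pi_{j-1}\gamma_{j-2}'\,dt .$$

This takes two products, and only one when $j=2$. □

Next we describe the methods without products. They will be the building blocks of the second family.

**Theorem 2** *A method with $r=0$ is one step, of length one, of an explicit $k$-stage Runge–Kutta formula for*

$$X'=-F'(X)^{-1}F(x),\qquad X(0)=x.\tag{3}$$

*For $\nu\ge1$, it has order $\nu+1$ if and only if the formula has order $\nu$. In particular, its order is at most $k+1$.*

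**Proof:** Every right-hand side is a multiple of $F(x)$, which gives the first claim. The solution of (3) satisfies $F(X(t))=(1-t)F(x)$, so $X(1)=\alpha$. After rescaling time, the step has length $\|F(x)\|=O(e)$ and the field has uniformly bounded derivatives. A formula of order $\nu$ thus has error $O(e^{\nu+1})$.

Conversely, let $f$ be a smooth field. We may assume that it has no zeros, by appending the equation $t'=1$. Near any point $\alpha$, the flow-box theorem gives a local diffeomorphism $F$ with $F(\alpha)=0$ and $F'f$ constant. Start from the point $x$ that the flow carries to $\alpha$ in time $h$. Then the field in (3) is $hf$, so the Runge–Kutta error from $x$ is $O(h^{\nu+1})$.

If the local error is $h^mE_m(x)+O(h^{m+1})$ with $m\le\nu$, it follows that $E_m(\alpha)=0$ for every $\alpha$. By induction on $m$, the formula has order $\nu$. Finally, an explicit $k$-stage formula has order at most $k$ [10]. □

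In particular, the one product in the methods M1$_4$ and M2$_4$ of [1] cannot be removed within this class.

We shall use *restarts*. If a right-hand side $b=F(z)+O(e^N)$ is available, a method can be run from $z$ with $b$ in place of $F(z)$. It then solves $F(X)-F(z)+b=0$, whose root is $\alpha+O(e^N)$. All error estimates in this section are uniform under such small constant shifts of $F$.

**Lemma 2** *For $N\ge2$ there is a method of order $N$ with at most $3N$ Jacobians and one product.*

**Proof:** Let $\nu=\lceil\sqrt N\rceil-1$. Extrapolation of Euler's method gives an explicit formula of order $\nu$ with $1+\nu(\nu-1)/2\le N$ stages [10]. By Theorem 2, it produces $z=\alpha+O(e^{\nu+1})$.

Gauss quadrature with $\lceil N/2\rceil$ nodes on the segment from $x$ to $z$ gives $b=F(x)+M(z-x)=F(z)+O(e^N)$, with one product. Restart the same formula from $z$. Since $(\nu+1)^2\ge N$, the final error is $O(e^N)$. □

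The second family adds a few auxiliary Jacobians to (2), so that many nodes can be placed after each product step.

**Theorem 3** *For integers $K\ge1$ and $E\ge2$ there is a method of order $2K$ with at most $K+13E$ Jacobians, $r\le3+14K/E^2$ and $q\le r^2$. If $E^2\ge K$, it has $r=q=3$.*

**Proof:** Let $c_0,\dots,c_{K-1}$ be the Radau nodes and $L=\lceil K/E\rceil$. We maintain an admissible curve $\gamma$ and an integer $j$ such that $\gamma(1)=\alpha+O(e^j)$ and the Jacobian has been evaluated at $y_i=\gamma(c_i)$ for $i<j$.

*First stage.* Lemma 2 gives $z=\alpha+O(e^E)$. Take $\gamma(t)=x+t(z-x)$ and $j=\min(E,L)$.

*Second stage.* For $m=E,2E,4E,\dots$ with $m<L$, we raise $j$ from $m$ to $\min(2m,L)$. Let $\gamma_*$ be the curve when $j=m$. Choose $E_m=\lfloor E\sqrt{m/L}\rfloor$ points $a\in(0,1)$ different from the Radau nodes, and evaluate $F'(\gamma_*(a))$.

Each later curve satisfies $\Delta=\gamma-\gamma_*=O(e^m)$. By the symmetry of $F''$,

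$$F''(\gamma(a))[\Delta(a),\gamma'(a)]=A'(a)\Delta(a).$$

Taylor's formula and Lemma 1(i) therefore give

$$A(a)\gamma'(a)=F'(\gamma_*(a))\gamma'(a)+A_j'(a)\Delta(a)+O(e^{2m}).\tag{4}$$

Apply the interpolatory rule on $c_0,\dots,c_{j-1}$ and the points $a$, using (4) at the latter. One product step yields

$$b=F(\gamma(1))+O(e^{j'}),\qquad j'=\min(j+E_m+1,\,2m,\,L).$$

Update $\gamma$ by (1), evaluate the Jacobians at $\gamma(c_i)$ for $j\le i<j'$, and repeat with $j'$ in place of $j$.

For each $m$ this takes at most $\lceil m/(E_m+1)\rceil\le2\sqrt{mL}/E$ steps. Summing geometric series, the stage uses fewer than $7L/E$ steps and fewer than $4E$ auxiliary Jacobians.

*Third stage.* Now $z=\gamma(1)=\alpha+O(e^L)$. Place the remaining Radau nodes on $\gamma$. By Lemma 1(ii), one step gives $F(z)+O(e^{2K})$. Restart from $z$ with the method of Lemma 2 for $N=2E$. The error is $O(e^{2EL})+O(e^{2K})=O(e^{2K})$.

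There are at most $K+3E+4E+6E$ Jacobians. If $E^2\ge K$, the second stage is empty and $\gamma$ is a segment, so $q=3$. Otherwise $L\le2K/E$, which gives the bound on $r$. Each step outside Lemma 2 has the form $\sum_sM_s\delta_s$, where the $\delta_s$ are the at most $r$ vectors defining $\gamma$. Hence $q\le r^2$. □

## 3 Computational cost: lower bounds

Fix a method with $k$ Jacobians and order $p=2k-D\ge2$.

A *test system* has unknowns $X=(t,x_1,\dots,x_m)$, with positive integer weights $1,w_1,\dots,w_m$, and equations

$$t-1=0,\qquad x_l-g_l(t,x_1,\dots,x_{l-1})=0\quad(1\le l\le m).$$

Here $g_l$ is a polynomial with $g_l(0)=0$ whose weighted degree, or *weight*, is at most $w_l$. Let $\alpha$ be the unique root.

We run the method from $x=0$, where $F(0)=-\mathbf e$ and $\mathbf e=(1,0,\dots,0)^T$. All matrices to be inverted are unit lower triangular, so the run is well defined. The $t$-components of all vectors depend only on the method. From now on, $c_i$ denotes the $t$-component of $y_i$, so $c_0=0$.

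**Lemma 3** *For each test system there are vectors $V_i$, whose $t$-components $d_i$ depend only on the method, such that*

$$g(\alpha)=\sum_{i<k}\nabla g(y_i)\cdot V_i\tag{5}$$

*for every polynomial $g$ of weight less than $p$ with $g(0)=0$.*

**Proof:** Append the equation $\zeta-g(X)=0$ and give $\zeta$ weight $p-1$. Run the method from $(1-\epsilon)$ times the root of the enlarged system.

By induction, a component of weight $w$ of any computed vector is a polynomial in $\epsilon$ of degree at most $w$. Indeed, a Jacobian entry whose row and column have weights $w$ and $w'$ has degree at most $w-w'$, and this property passes to inverses of unit triangular matrices. The error in $\zeta$ is thus a polynomial of degree less than $p$ which is $O(\epsilon^p)$. It vanishes identically. Taking $\epsilon=1$, the run from $0$ returns $\zeta=g(\alpha)$.

In that run, the $X$-components do not depend on $g$. Each operation (b)–(d) forms its $\zeta$-component linearly from earlier $\zeta$-components and from terms $\nabla g(y_i)\cdot v$, where $v$ is the $X$-part of a combination of displacements. This gives (5). □

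Taking $g$ to depend only on $t$, we obtain

$$\int_0^1f\,dt=\sum_id_if(c_i)\qquad(\deg f\le p-2).\tag{6}$$

Let $N$ be the number of distinct nonzero abscissae $c$ with nonzero total weight in (6). The rule fails for $t\prod(t-c)^2$, so $2N\ge p-2$. Since $N\le k-1$, we recover the classical bound $p\le2k$, that is, $D\ge0$.

At least $2N-(k-1)\ge k-1-D$ of these abscissae belong to a single index. Put

$$u=D+2,\qquad W=\lfloor k/(D+4)\rfloor-3,$$

and assume $u\le k$. We can then choose $k-u$ indices, called *regular*, such that $d_i\ne0$, $c_i\notin\{0,1\}$, and no other index has the abscissa $c_i$. The remaining $u$ indices, which include $0$, are *irregular*. Write

$$\pi(t)=\prod_{i\ \rm regular}(t-c_i),\qquad\sigma(t)=\prod_{i\ \rm irregular}(t-c_i).$$

The next lemma shows that, up to weight $W$, the regular nodes must lie on a curve like those of Section 2.

**Lemma 4** *For any test system and any polynomial $\eta$ of weight at most $w\le W$, there is a unique polynomial $\varphi(t)$ of degree at most $w$ with $\eta(y_i)=\varphi(c_i)$ for all regular $i$. Moreover, $\eta(\alpha)=\varphi(1)$.*

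**Proof:** First let $w$ be arbitrary. Let $R_\eta$, of degree less than $k-u$, interpolate the values

$$\pi'(c_i)^2\sigma(c_i)^2(c_i-1)\,d_i\,\eta(y_i)$$

at the regular abscissae. Applying (5) to $g=\pi\sigma^2(t-1)h(t)\eta$ gives

$$\sum_{i\ \rm regular}\frac{R_\eta(c_i)h(c_i)}{\pi'(c_i)}=0\qquad(\deg h\le k-2u-w).$$

This sum is the divided difference of order $k-u-1$ of $R_\eta h$. If $\deg R_\eta>D+w$, the choice $h=t^{k-u-1-\deg R_\eta}$ is allowed and makes the sum nonzero. Hence $\deg R_\eta\le D+w$.

In particular, $Q=R_1$ has degree at most $D$ and does not vanish at regular abscissae. The rational function $\varphi=R_\eta/Q$ takes the required values.

Now let $w\le W$. For $1\le s\le D$, the polynomials $R_{\eta^s}R_\eta$ and $R_{\eta^{s+1}}Q$ agree at the regular abscissae. Their degrees are at most $2D+(D+1)w<k-u$, so they are equal. Therefore

$$Q\varphi^{D+1}=R_{\eta^{D+1}}$$

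is a polynomial of degree at most $D+(D+1)w$. As $\deg Q\le D$, the function $\varphi$ has no poles and $\deg\varphi\le w$. Uniqueness follows from $W<k-u$.

The polynomial $\theta=\eta-\varphi(t)$ vanishes at the regular nodes. Suppose that $\theta(\alpha)\ne0$. The set $S$ formed by $0$, $\theta(\alpha)$ and the values of $\theta$ at the irregular nodes has at most $u+2$ elements. Choose a polynomial $H$ of degree at most $2u+3$ with $H(\theta(\alpha))=1$, $H=0$ on the rest of $S$, and $H'=0$ on $S$. Then

$$g=H(\theta)\int_0^t\sigma(s)^2\,ds$$

has zero gradient at every node, while $g(0)=0$ and $g(\alpha)>0$. Its weight is at most $(2D+7)w+2D+5<2k-D$. This contradicts (5). □

List the regular abscissae in order of evaluation as $\tau_1,\tau_2,\dots$, and put $\omega_j=\prod_{i\le j}(t-\tau_i)$. The *position* of a product step is the number of regular Jacobians evaluated before it.

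**Lemma 5** *Let $j\ge0$ and $j+10u\le l\le W$. Suppose that no product step has its position strictly between $j$ and $l$. Then there is a polynomial $\Theta\ne0$, with $\deg\Theta\le9u$, such that*

$$\int_0^1t^a\,\omega_j\,\Theta\,dt=0\qquad(0\le a\le l-j-10u).\tag{7}$$

**Proof:** Let $f$ be a polynomial divisible by $\sigma\omega_j$ and let $G$ be a polynomial divisible by $\sigma^2(t-1)$, with $\deg f+\deg G\le l-2$. Consider the test system

$$t=1,\qquad x_1=\int_0^tf,\qquad x_2=G(t)x_1 ,$$

with weights $\deg f+1$ for $x_1$ and $\deg f+\deg G+1$ for $x_2$. Let $\varphi_f$ be the polynomial that Lemma 4 assigns to $x_1$. It does not depend on $G$, and $\varphi_f(1)=\int_0^1f$.

If $f(c)=0$, then $F'(c\,\mathbf e)\mathbf e=\mathbf e$. Hence all vectors are multiples of $\mathbf e$ until the regular Jacobian number $j+1$ is evaluated. In particular, $\omega_j$ divides $\varphi_f$.

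By hypothesis, no further product step occurs before the regular Jacobian number $l$. Up to that moment, all right-hand sides are multiples of $\mathbf e$ and the nodes have the form

$$y_s=\sum_{i<s}a_{si}F'(y_i)^{-1}\mathbf e ,$$

with $a_{si}$ independent of $f$ and $G$. Here $F'(y_0)^{-1}\mathbf e=\mathbf e$, and in general

$$F'(y_i)^{-1}\mathbf e=\big(1,\ f(c_i),\ G'(c_i)x_1(y_i)+G(c_i)f(c_i)\big)^T .$$

The last entry equals $f^*(c_i)$, where $f^*=G'\varphi_f+Gf$. For regular $i$ this follows from Lemma 4, and for irregular $i$ from $G'(c_i)=0$.

The polynomial $f^*$ is also divisible by $\sigma\omega_j$. Thus, at the first $l$ regular nodes, the $x_2$-coordinate equals the $x_1$-coordinate obtained with $f^*$ in place of $f$. The two polynomials that Lemma 4 assigns to these coordinates have degree less than $l$, so they coincide. Their values at $1$ give

$$\int_0^1f^*\,dt=G(1)\int_0^1f\,dt=0 .$$

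Since $G(0)=G(1)=0$, integration by parts yields

$$\int_0^1G\,(f-\varphi_f')\,dt=0.\tag{8}$$

We apply (8) to $f_1=\sigma\omega_j$ and $f_2=\sigma\omega_{j+m}$, where $m=2u+3$. Write $\varphi_{f_i}=\omega_j\psi_i$ and $U_i=f_i-\varphi_{f_i}'$. Then

$$\deg\psi_1\le u+1,\qquad\deg\psi_2\le m+u+1 .$$

Moreover, $\psi_2$ vanishes at $\tau_{j+1},\dots,\tau_{j+m}$. This follows from the divisibility argument above with $j+m$ in place of $j$, which did not use the hypothesis on product steps.

If $\psi_1=0$, then $U_1=\sigma\omega_j$, and (8) gives (7) with $\Theta=\sigma^3(t-1)$.

Suppose that $\psi_1\ne0$. We have $\psi_2U_1-\psi_1U_2=\omega_jB$, where

$$B=\sigma\big(\psi_2-\psi_1\,\omega_{j+m}/\omega_j\big)+\psi_1\psi_2'-\psi_1'\psi_2 .$$

If $B=0$, then $\psi_1\psi_2'$ vanishes at $\tau_{j+1},\dots,\tau_{j+m}$. So $\psi_2$ has at least $2m-u-1>m+u+1$ zeros, counted with multiplicity, and $\psi_2=0$. But then $B=-\sigma\psi_1\omega_{j+m}/\omega_j\ne0$, a contradiction.

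Hence $\Theta=\sigma^2(t-1)B$ is nonzero, and its degree is at most $6u+5\le9u$. Use (8) for $f_1$ with $G=t^a\sigma^2(t-1)\psi_2$, and for $f_2$ with $G=t^a\sigma^2(t-1)\psi_1$. In both cases $\deg f+\deg G\le j+a+6u+5\le l-2$. Subtracting gives (7). □

We now exclude (7) by arithmetic. For a prime $P$, fix an extension $|\cdot|_P$ of the $P$-adic absolute value to $\mathbb C$. Call a polynomial *normalized* if the largest absolute value of its coefficients is $1$. By Gauss's lemma, the highest power of $t$ whose coefficient has absolute value $1$ then equals the number of roots with $|\cdot|_P\le1$.

We use the shifted Legendre polynomials

$$L_s(t)=\sum_{i=0}^s(-1)^{s-i}\binom si\binom{s+i}i t^i .$$

By (6), $\pi\sigma$ is orthogonal on $[0,1]$ to the polynomials of degree at most $k-D-2$. Therefore

$$\pi\sigma\in\operatorname{span}\{L_s:\ k-D-1\le s\le k\}.\tag{9}$$

**Lemma 6** *Let $P$ be a prime with $10u<P\le W-11u$ that divides none of the numbers $\binom{2s}s$, $k-D-1\le s\le k$. Then some product step has its position strictly between $P-10u$ and $P+11u$.*

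**Proof:** Scale $\pi\sigma$ so that its largest coefficient in the basis (9) has absolute value $1$. Each $L_s$ has integer coefficients and leading coefficient $\binom{2s}s$, which is prime to $P$. So the scaled polynomial is normalized and has at least $k-D-1$ roots with $|\cdot|_P\le1$. Thus fewer than $u$ of the $c_i$ have $|c_i|_P>1$.

If the conclusion fails, apply Lemma 5 with $j=P-10u$ and $l=P+11u$, and normalize $\omega_j\Theta$. This polynomial has a coefficient of absolute value $1$ at some power $t^{j'}$ with $j-u\le j'\le j+9u$.

The exponent $a=P-1-j'$ lies in $[0,11u]$, so (7) applies. Write $t^a\omega_j\Theta=\sum_s\lambda_st^s$. Its degree is at most $P-1+10u<2P-1$, all $|\lambda_s|_P\le1$, and $|\lambda_{P-1}|_P=1$. In the integral $\sum_s\lambda_s/(s+1)$, the term with $s=P-1$ has absolute value $P$, and all other terms have absolute value at most $1$. The integral is nonzero, contradicting (7). □

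We need two published estimates for primes.

The first is a special case of the equidistribution estimate in [12, Proposition 1.13]. For a fixed smooth $1$-periodic function $\chi$, and uniformly for $2\le k\le Y^2$,

$$\sum_{Y\le P\le2Y}\chi(k/P)=\int_Y^{2Y}\chi(k/t)\frac{dt}{\log t}+O\Big(\frac{Y}{\log^2Y}\Big).\tag{10}$$

The second is the Brun–Titchmarsh inequality [13]: an open interval of length $y>1$ contains at most $2y/\log y$ primes.

**Theorem 4** *There is an absolute constant $c>0$ such that every method with $k$ Jacobians and order $2k-D$, where $0\le D\le k-2$, satisfies*

$$q\ge r\ge c\,\frac{k}{(D+2)^2}\,\frac{\log(D+2)}{\log k}.$$

**Proof:** The order is at least $k+2$, so $r\ge1$ by Theorem 2. After decreasing $c$, we may therefore assume that $k$ is large and $u\le\sqrt k/20$.

Put $Y=W/4$. Since $W\ge k/(3u)$, we have

$$Y>\sqrt{2k},\qquad 33u\le Y\le k/16 .$$

Consider a prime $P\in[Y,2Y]$ for which the fractional part of $k/P$ lies in $[1/8,3/8]$. For $k-D-1\le s\le k$, the fractional part of $s/P$ lies in $[0,3/8]$. As $P^2>2s$, the exponent of $P$ in $\binom{2s}s$ is $\lfloor2s/P\rfloor-2\lfloor s/P\rfloor=0$. So Lemma 6 applies to $P$.

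Fix a nonzero smooth periodic $\chi$, with $0\le\chi\le1$, supported in $[1/8,3/8]$ modulo $1$. The substitution $s=k/t$ gives

$$\int_Y^{2Y}\chi(k/t)\,dt\ge\frac{Y^2}k\Big\lfloor\frac k{2Y}\Big\rfloor\int_0^1\chi\ge\frac Y4\int_0^1\chi .$$

By (10), there are at least $c_1k/(u\log k)$ such primes, with $c_1>0$ absolute. A single product step satisfies the conclusion of Lemma 6 only for primes in an interval of length $21u$, hence for at most $42u/\log(21u)$ of them. Dividing the two counts proves the theorem. □

For the optimal order, the logarithm disappears when $k$ is prime.

**Theorem 5** *If $k$ is prime, every method with $k$ Jacobians and order $2k$ has $q\ge r\ge k/152-2$.*

**Proof:** We may assume $k>304$. Take $P=k$ and $u=2$. By (9) and $\sigma(0)=0$, the polynomial $\pi\sigma$ is a multiple of $L_k+L_{k-1}$. Modulo $P$ we have $L_k\equiv2t^k-1$ and $L_{k-1}\equiv1$. Hence $|c_i|_P<1$ for all $i$, and $\omega_j$ reduces to $t^j$.

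Suppose that $j+38\le W$ and that no step has its position strictly between $j$ and $j+38$. Normalize the polynomial $\Theta=\sum_{s=0}^{18}\theta_st^s$ of Lemma 5. All denominators in (7) are less than $P$, so in the residue field

$$\sum_{s=0}^{18}\frac{\theta_s}{j+a+s+1}=0\qquad(0\le a\le18).$$

The determinant of this Cauchy system is a quotient of products of nonzero integers of modulus less than $P$. Thus all $\theta_s$ reduce to zero, contrary to the normalization. It follows that $r\ge\lfloor W/38\rfloor\ge k/152-2$. □

## 4 Maximal order for a given number of products

**Theorem 6** *Fix $\varepsilon>0$. There are $c_\varepsilon,C>0$ such that, for large $k$ and $3\le r\le k^{1-\varepsilon}$, the maximal order $p(k,r)$ of a method with $k$ Jacobians and at most $r$ product steps satisfies*

$$2k-C\sqrt{k/r}\ \le\ p(k,r)\ \le\ 2k-c_\varepsilon\sqrt{k/r}.$$

*For each fixed $q\ge3$, the maximal order with at most $q$ products is $2k-\Theta(\sqrt k)$.*

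**Proof:** Apply Theorem 3 with $K=k-13E$. Take $E=\lceil\sqrt k\rceil$ if $r\le17$, and $E=\lceil\sqrt{14k/(r-3)}\rceil$ otherwise. This gives order $2k-26E$ with at most $r$ steps, which proves the left inequality. The first choice of $E$ uses only three products.

For the right inequality we may assume $D\le k-2$. Theorem 4 first gives $D+2\ge k^{\varepsilon/3}$ for large $k$. Substituting this in the factor $\log(D+2)$ gives $(D+2)^2\ge c\,\varepsilon k/(3r)$, as required. The last claim follows because $r\le q$. □

Table 1 collects the results.

| Budget | Maximal order |
|---|---|
| no product step | $1+{}$the maximal order of an explicit $k$-stage Runge–Kutta formula |
| $q\ge3$ products, $q$ fixed | $2k-\Theta(\sqrt k)$ |
| $r$ steps, $3\le r\le k^{1-\varepsilon}$ | $2k-\Theta(\sqrt{k/r})$ |
| $r<c\,k/\log k$, with $c$ a small constant | less than $2k$ |
| $r<k/152-2$, $k$ prime | less than $2k$ |
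| $q\ge2k-3$, $k\ge2$ | $2k$ |

Table 1: Maximal order with one function value and $k$ Jacobians.

## 5 Conclusions

For constant coefficient Jarratt-type methods with one function value, the number of matrix-vector products introduced in [1] limits the attainable order. Three products already give $2k-O(\sqrt k)$, and no fixed number improves this by more than a constant factor in the square-root term. Reaching $2k$ takes a number of products that is linear in $k$, up to a logarithmic factor when $k$ is composite.

The lower bounds hold even though solves with evaluated Jacobians and linear combinations of Jacobians are free. The constructions use these operations heavily, so we do not claim that they improve the efficiency index of [1, 4].

Several cases are not settled here. We have no matching constructions for $q=1,2$. For intermediate orders, the number of steps $r$ is determined, but the number of individual products is only located between the least $r$ and a constant times its square. Methods whose coefficients depend on the data are outside the scope of the lower bounds.
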